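# Secure Estimation in Polynomial Time for Gaussian Sensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A state is to be estimated from $m$ sensors whose signals are jointly Gaussian with it and whose noises are independent and Gaussian. An attacker who knows the state and all measurements rewrites $l$ of the sensors. For a scalar state the form of the optimal estimator is known, but it combines $\binom{m}{2l}$ local estimators. We determine how closely the optimal worst-case mean squared error can be approached in randomized polynomial time.

Let $\kappa$, the largest signal-to-noise ratio (SNR) of a sensor, be polynomially bounded in $m$. For a scalar state we construct an estimator within a factor $O(1+\kappa\log m)$ of the optimum, for every network and every $l$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this order cannot be improved. If $\kappa=O(1/\log m)$, or if the sensors are scalar and sufficiently redundant, the factor is constant. The optimal error then equals, up to constants, the value of a Wiener filtering problem with an $\ell_\infty$ penalty. For an $n$-dimensional state and scalar sensors of bounded SNR we obtain the factor $O(\sqrt n\log m)$. The exponent $1/2$ is optimal under the planted clique hypothesis.

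## I. Introduction

State estimators in power grids and other networked plants depend on sensors that an intruder may control, and a few well-chosen false readings can pass the usual bad data tests [2]. An operator needs an estimator that comes close to the best accuracy possible under attack and can be computed for a large network.

Mo and Sinopoli [1] characterized the best accuracy for a scalar state. When an omniscient attacker controls $l<m/2$ sensors, the optimal estimator is a min–max combination of $\binom m{2l}$ local estimators, which jointly solve an infinite-dimensional optimization problem. They pointed out the computational burden and simplified the estimator in two cases: symmetric monotone estimators, and $m=2l+1$. We ask what can be achieved efficiently for a general Gaussian network with independent sensor noises.

For a scalar state the answer is governed by the SNR. We give an estimator whose cost is at most $O(1+\kappa\log m)$ times the optimum when $\kappa$ is polynomially bounded. No observability, null-space or symmetry condition is needed. For scalar sensors, $\kappa$ can be replaced by a residual SNR, which is small when each sensor's signal can be predicted from many readings. We also prove that the order $1+\kappa\log m$ is the best possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

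Noise is what makes the problem tractable. An attacker who sees the noise can imitate a shift of all the signals by changing a number of readings proportional to the $\ell_1$ norm of the shift. Every estimator must therefore pay for a convex relaxation of the sparse attack. Our estimator pays little more. Its output is the difference between the optimal values of two quadratic programs, and this form limits the influence of each sensor.

We then turn to multidimensional states, the extension proposed in [1]. For scalar sensors of bounded SNR, an efficient estimator loses a factor $O(\sqrt n\log m)$. Under the planted clique hypothesis, a loss of $n^{1/2-\varepsilon}$ is unavoidable even at unit SNR.

### Related Work

The optimality results closest to [1] search over sensor subsets. Mishra et al. [3] match an oracle Kalman filter in time-averaged error, under sparse observability and against a causal attacker. Ren et al. [4] obtain the optimal error exponent for repeated measurements. Convex estimators [5], [6], [7] are efficient and have bounded error under conditions on the measurement matrix. Without noise, state reconstruction is NP-hard in general and tractable for special systems [8]. To our knowledge, no efficient estimator was previously known to be near-optimal on every network of bounded SNR. Our hardness result holds at bounded SNR, on networks for which an accurate secure estimator exists.

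In robust statistics, the trade-off between variance and maximal influence is classical for independent samples [9], [10], and efficient high-dimensional methods are surveyed in [11]. Our penalized Wiener problem is a finite-sample version of that trade-off for correlated signals. Its dual is a modulus of continuity in the sense of Donoho [12], and our lower bound uses the familiar total variation argument [13].

Several other ideas are borrowed. Optimal values serve as statistics of bounded sensitivity in differential privacy [14]. The residual SNR and our multidimensional estimator are related to the verifiable conditions and polyhedral estimates of Juditsky and Nemirovski [15]. The first reduction combines exact cover [16], [17], the self-reduction of [18], and the undetectable sparse shifts used in [19]. The second follows the planted clique method of [20], [21].

Section II states the problem and proves a lower bound. Sections III and IV give the estimator and the computational limit for a scalar state. Section V treats multidimensional states, Section VI works out special cases, and Section VII concludes.

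## II. Problem Formulation

The state is $x\in\mathbb R^n$, and sensor $i\in\{1,\dots,m\}$ reports
$$y_i=s_i+v_i. \tag{1}$$
The vector $(x,s_1,\dots,s_m)$ is centered Gaussian with an arbitrary known covariance. The noises $v_i$ are standard Gaussian, independent of one another and of $(x,s)$. A sensor may be scalar or vector valued. The estimator receives $y^c$, which differs from $y$ in at most $l$ sensors, where $1\le l\le m$.

**Definition 1:** As in [1], the cost of an estimator $f$ and the optimal cost are
$$\mathcal C(f)\triangleq\mathbb E\sup_{y^c}|x-f(y^c)|^2,\qquad \mathcal C^*\triangleq\inf_f\mathcal C(f).$$
Here $|\cdot|$ is the Euclidean norm, and the expectation is an outer one if necessary. If $f$ is randomized, the attacker also sees its random bits.

**Definition 2:** The *SNR* is $\kappa\triangleq\max_i\|\operatorname{Cov}(s_i)\|$, using the operator norm. For scalar sensors, the *residual SNR* is
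$$\kappa_*\triangleq\max_i\ \min_{\|b\|_\infty\le 1/(32l)}\ \mathbb E(s_i-b^Ty)^2. \tag{2}$$
Taking $b=0$ shows that $\kappa_*\le\kappa$. For vector sensors we set $\kappa_*=\kappa$.

**Definition 3:** For a linear filter $\Gamma=[\Gamma_1,\dots,\Gamma_m]$, with one block per sensor, define
$$W\triangleq\min_\Gamma\Big\{\mathbb E|x-\Gamma y|^2+\frac{l^2}{n}\max_i\|\Gamma_i\|_F^2\Big\}. \tag{3}$$
For a scalar state and scalar sensors, $W=\min_a\{\mathbb E(x-a^Ty)^2+l^2\|a\|_\infty^2\}$.

*Remark 1:* Put $N=m+\kappa+1$ and $L=\log N$. In proofs we may assume that $N$ exceeds any fixed constant, since enlarging it changes $L$ by a bounded factor. The letters $c,C$ denote positive absolute constants.

An estimator is *efficient* if a randomized algorithm computes it from the rational covariance, $l$ and $y^c$ in time polynomial in $\kappa$ and the length of the model description. Real numbers are read and sampled to polynomially many bits. Convex programs need only be solved approximately, and we omit the routine rounding errors.

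We first bound the cost of every estimator, efficient or not.

**Theorem 1:** For every network (1), $\mathcal C^*\ge W/576$.

*Proof:* Write $x=A_0\omega$ and $y_i=A_i\omega$, where $\omega=(g,v)$ is standard Gaussian and $A_0$ ignores $v$. Then $\sqrt W$ is the distance from $(A_0,0)$ to the subspace $\{(\sum_i\Gamma_iA_i,\ l\Gamma/\sqrt n)\}$, in the norm appearing in (3). Duality gives a matrix $Z$ with $n$ columns such that
$$\operatorname{tr}(A_0Z)=\sqrt W,\qquad \|Z\|_F\le1,\qquad \sum_{i=1}^m\|A_iZ\|_F\le l/\sqrt n .$$

Let $\sigma_j$ be the nonzero singular values of $Z$, with left singular vectors $z_j$. Set $q_j=\min(1,n\sigma_j^2)$ and $Q=\sum_jq_jz_jz_j^T$, and let $X\sim\mathcal N(0,Q)$. Since $Q\preceq nZZ^T$, we have $\sum_i\mathbb E|A_iX|\le l$. Since $\sum_j\sigma_j^2/q_j\le2$, Cauchy–Schwarz gives
$$W\le\Big(\sum_j\sigma_j|A_0z_j|\Big)^2\le2\,\mathbb E|A_0X|^2 .$$

Let $\delta=1/12$. As $Q\preceq I$, there is a Gaussian vector $\omega_0$, independent of $X$, for which both
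$$\omega_\pm=\omega_0\pm\delta X+(0,\zeta_\pm)$$
are standard Gaussian whenever each $\zeta_\pm$ has law $\mathcal N(0,I/2)$ given $(\omega_0,X)$. Couple $\zeta_+$ and $\zeta_-$ sensor by sensor so that the two readings agree as often as possible. They differ at sensor $i$ with conditional probability at most $2\delta|A_iX|$. By Markov's inequality, the event $E$ that at most $2l$ sensors differ has probability at least $1-\delta$.

On $E$, the attacker can turn both measurement vectors into the same $y^c$. The two worst-case errors therefore sum to at least $2\delta|A_0X|$. Using $\mathbb E|A_0X|^4\le3(\mathbb E|A_0X|^2)^2$, we obtain
$$\mathcal C(f)\ge\delta^2\,\mathbb E\big[|A_0X|^21_E\big]\ge\delta^2(1-\sqrt{3\delta})\,\frac W2=\frac W{576}.\qquad\blacksquare$$

## III. Estimator Design for a Scalar State

**Theorem 2:** For a scalar state, there is an efficient estimator $f$ such that, on every network (1),
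$$\frac W{576}\le\mathcal C^*\le\mathcal C(f)\le C(1+\kappa_*L)\,W. \tag{4}$$

Three lemmas prepare the proof. In all of them the sensors are scalar. Write $\Sigma=\operatorname{Cov}(s)$ and
$$\tau=C_1\sqrt{1+\kappa_*L},$$
where $C_1\ge40$ is a sufficiently large absolute constant. For a box $B$, let $\Pi_B$ denote coordinatewise clipping to $B$.

Given $a\ne0$, put $t=8\|a\|_\infty/\tau$ and $\alpha=a/t$, so that $\|\alpha\|_\infty=\tau/8$. For an offset $u\in\mathbb R^m$, define
$$\Phi_u(y)=\max_{\|p\|_\infty\le\tau}\Big\{p^T(y+u)-\tfrac12|p|^2-\tfrac12(p-\alpha)^T\Sigma(p-\alpha)\Big\}, \tag{5}$$
$$F_a(y)=\tfrac t2\big[\Phi_u(y)-\Phi_u(-y)\big]. \tag{6}$$
We set $F_0=0$. Program (5) is the dual of a ridge-penalized Huber regression with an added linear term. With a suitable offset, $F_a$ imitates the filter $a^Ty$ and is unaffected by clipping.

**Lemma 1:** There is an offset $u\in\alpha+[-1,1]^m$ with the following properties.

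(a) $F_a(0)=0$, and $F_a$ is $8\|a\|_\infty$-Lipschitz for the $\ell_1$ norm. This holds for any offset.

(b) With probability at least $1-N^{-40}$, we have $F_a(\Pi_By)=F_a(y)$ for every box $B\supseteq s+[-2\tau,2\tau]^m$.

(c) $\mathbb E(F_a(y)-a^Ty)^2\le C|a|^2$. With probability at least $1-N^{-30}$, we have $|F_a(y)-a^Ty|\le C\sqrt L\,|a|$.

*Proof:* Let $\psi$ clip each coordinate to $[-\tau,\tau]$. The gradient of $\Phi_u$ is the maximizer in (5), which is characterized by
$$p=\psi\big(y+u-\Sigma(p-\alpha)\big). \tag{7}$$
This proves (a). The other claims take five steps.

*1) An auxiliary equation.* Write $s=Hg$, with $H$ square and $g$ standard Gaussian. Let $[e]$ denote $e$ clipped to $[-\tau/2,\tau/2]$, and define coordinatewise
$$\chi(v,e)=\psi(v+[e])+e-[e].$$
This function is odd in $(v,e)$, and its slopes in each variable lie in $[0,1]$. It equals $v+e$ when $|v|\le\tau/2$, and always $|v+e-\chi(v,e)|\le|v|$.

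Define $w,e,p$ as functions of $(g,v)$ by
$$w+H^T\chi(v,u+Hw)=g+H^T\alpha,\qquad e=u+Hw,\qquad p=\chi(v,e). \tag{8}$$
The left side of the first equation is the gradient of a strongly convex function of $w$. The solution is therefore unique and continuous in the parameters. Moreover $e=u+s-\Sigma(p-\alpha)$, so $p$ solves (7) whenever $\|e\|_\infty\le\tau/2$.

*2) The offset.* The continuous map $u\mapsto\alpha+\mathbb E(v+e-p)$ takes values in $\alpha+[-1,1]^m$. Let $u$ be a fixed point, which exists by Brouwer's theorem. Then
$$\mathbb Ep-\alpha=\mathbb Ee-u=-\Sigma(\mathbb Ep-\alpha).$$
Since $I+\Sigma$ is invertible,
$$\mathbb Ep=\alpha,\qquad \mathbb Ee=u. \tag{9}$$

*3) Concentration of $e$.* Put $M=I+H^TH$ and $\|w\|_M^2=w^TMw$, and note that $\|M\|\le N^2$. The rows $H_i$ satisfy
$$H_iM^{-1}H_i^T=\operatorname{Var}(s_i\mid y)\le h\triangleq\min(1,\kappa_*+1/L).$$
Our choice of $\tau$ gives $\tau^2/h\ge C_1^2L$.

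Let $\epsilon=\mathbb P(|v_i|>\tau/2)\le e^{-\tau^2/8}$, and let $\mathcal G$ be the event
$$\sum_{i:\,|v_i|>\tau/2}H_i^TH_i\preceq M/2 .$$
After conjugation by $M^{-1/2}$, the left side is a sum of independent positive semidefinite matrices of norm at most $h$, and its mean has norm at most $\epsilon$. For such a sum, the matrix Chernoff inequality [22] gives
$$\mathbb P(\mathcal G^c)\le m(6\epsilon)^{1/(2h)}\le m\exp(-\tau^2/(32h)).$$

Subtract (8) at two sample points, the first of which lies in $\mathcal G$. We get
$$(I+H^TDH)\,\Delta w=\Delta g-H^TD'\Delta v .$$
Here $D,D'$ are diagonal with entries in $[0,1]$, and $D_{ii}=1$ whenever $|v_i|\le\tau/2$ at the first point. Thus $I+H^TDH\succeq M/2$, which yields
$$\|\Delta w\|_M\le2|(\Delta g,\Delta v)|,\qquad |\Delta e_i|\le2\sqrt h\,|(\Delta g,\Delta v)|. \tag{10}$$
Without the event $\mathcal G$, the same identity shows that $e$ is $N^2$-Lipschitz.

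Extend $e_i$ from $\mathcal G$ to a $2\sqrt h$-Lipschitz function $\tilde e_i$. By (10), $|e_i-\tilde e_i|\le4\sqrt h\operatorname{dist}(\cdot,\mathcal G)$. This distance has mean at most $1$ by Gaussian isoperimetry, so (9) gives $|\mathbb E\tilde e_i|\le\tau/8+5\le\tau/4$. Gaussian concentration now gives
$$\mathbb P(\mathcal G,\ |e_i|>\tau/2)\le2\exp(-\tau^2/(128h)).$$

Let $w',e',p'$ be the solution of (8) at $(-g,-v)$. Let $\Omega$ be the event that $\mathcal G$ holds and $\|e\|_\infty,\|e'\|_\infty\le\tau/2$. For large $C_1$, we have $\mathbb P(\Omega^c)\le N^{-40}$.

*4) Clipping.* On $\Omega$, the vectors $p,p'$ are the maximizers at $y,-y$. If $\Pi_B$ lowers $y_i$, then $y_i-s_i\ge2\tau$ both before and after the change. Hence $p_i=\tau$ and $p_i'=-\tau$. Raising a coordinate is symmetric.

The same $p,p'$ therefore satisfy (7) along the whole segment from $y$ to $\Pi_By$. On every coordinate that moves, $\partial_iF_a=t(p_i+p_i')/2=0$. This proves (b).

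*5) Accuracy.* Put $\bar w=(w+w')/2$, and define $\bar e,\bar p$ likewise. Since $p+p'=\chi(v,e)-\chi(v,-e')$, we have $\bar p=D\bar e$ for a matrix $D$ as in step 3. Adding the two equations (8) gives
$$(I+H^TDH)\,\bar w=H^T(\alpha-Du).$$
Thus $\|\bar w\|_M\le2(|\alpha|+|u|)$ on $\mathcal G$, while $|H\bar w|\le N^2(|\alpha|+|u|)$ everywhere. It follows that $(\mathbb E|\bar e|^2)^{1/2}\le4(|\alpha|+|u|)$.

By (9), $u-\alpha=\mathbb E(I-D)\bar e$. Cauchy–Schwarz in each coordinate gives $|u-\alpha|\le4\sqrt\epsilon\,(|\alpha|+|u|)$, and hence $|u|\le2|\alpha|$.

Consider $G=F_a(y)-a^Ty$ as a function of $\omega=(g,v)$. It is odd, so its mean is zero. On $\Omega$ its gradient is $t(-\bar w,\bar p-\alpha)$, of norm at most $C|a|$. Everywhere the gradient has norm at most $CN^2|a|$. The Gaussian Poincaré inequality gives the first claim in (c).

For the second, we use the Maurey–Pisier argument [23]. With an independent copy $\tilde\omega$, put $\omega_\theta=\omega\sin\theta+\tilde\omega\cos\theta$. Then
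$$G(\omega)=\mathbb E_{\tilde\omega}\int_0^{\pi/2}\langle\nabla G(\omega_\theta),\dot\omega_\theta\rangle\,d\theta,$$
where $\omega_\theta$ and $\dot\omega_\theta$ are independent standard Gaussians. Split $G=G_1+G_2$ according to whether $\omega_\theta\in\Omega$. Jensen's inequality gives $\mathbb E\exp(\lambda G_1)\le\exp(C\lambda^2|a|^2)$, and $\mathbb E|G_2|\le CN^{-38}|a|$. The Chernoff and Markov inequalities finish the proof. ■

The offset does not depend on the measurements, and it can be found by simulation.

**Lemma 2:** With probability at least $1-N^{-30}$, an efficient algorithm finds an offset for which (6) differs from the function in Lemma 1 by at most $|a|$, uniformly in $y$.

*Proof:* The function $\Psi(z)=\mathbb E\Phi_z(y)-\alpha^Tz$ is convex. Its gradient is the expected maximizer minus $\alpha$. At $z=u$, the maximizer equals the vector $p$ of (8) on $\Omega$, and both have $L^2$ norm at most $CN^3$. By (9), $|\nabla\Psi(u)|\le CN^{-17}$.

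The maximizer is a piecewise affine, $1$-Lipschitz function of $z$. Almost everywhere, its Jacobian is $(I+\Sigma_{JJ})^{-1}$ on the set $J$ of coordinates with $|p_i|<\tau$, and zero elsewhere. If $|z-u|\le1$, then $i\in J$ on $\Omega\cap\{|v_i|\le\tau/4\}$, an event of probability at least $1/2$. So $\Psi$ is $1/(2N^2)$-strongly convex on this ball.

Consequently $\Psi(z)\le\Psi(u)+N^{-7}$ forces $|z-u|\le N^{-2}$. Projected stochastic gradient descent on $\alpha+[-1,1]^m$ finds such a $z$ in polynomially many steps, with the stated probability. Replacing $u$ by $z$ changes (6) by at most $8\|a\|_\infty\|z-u\|_1\le|a|$. ■

We next compute a suitable clipping box from the corrupted data.

**Lemma 3:** An efficient algorithm maps $y^c$ to a cube $B\subseteq[-CN,CN]^m$ of half-width at most $C\tau$. With probability at least $1-N^{-20}$, this cube contains $s+[-2\tau,2\tau]^m$ under every attack.

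*Proof:* Let $b_i$ attain the minimum in (2). The noise is independent of $s_i$, so $|b_i|^2\le\kappa_*$. By Lemmas 1 and 2 and Gaussian tail bounds, the following hold with the stated probability, for suitable constants $C_2$ and $C_3$:

- $\|s\|_\infty\le R_0-2\tau$, where $R_0=C_3N$.
- The computed functions satisfy $|F_{b_i}(\Pi_By)-s_i|\le C_2\tau$ for all $i$ and all boxes $B\supseteq s+[-2\tau,2\tau]^m$.

Start with $B_0=[-R_0,R_0]^m$. Given a cube $B_j$ of half-width $R_j$, let the center of $B_{j+1}$ have coordinates $F_{b_i}(\Pi_{B_j}y^c)$, clipped to $[-R_0,R_0]$. Let its half-width be
$$R_{j+1}=R_j/2+(C_2+2)\tau .$$
We have $\|\Pi_{B_j}y^c-\Pi_{B_j}y\|_1\le2lR_j$. By Lemma 1(a), the attack moves each center coordinate by at most $R_j/2$. By induction, every $B_j$ contains $s+[-2\tau,2\tau]^m$. After $O(L)$ steps, $R_j\le C\tau$. ■

*Proof of Theorem 2:* The lower bound is Theorem 1. For the upper bound, solve (3). If the sensors are vector valued, replace $y_i$ by $\Gamma_iy_i/|\Gamma_i|$ and discard sensors with $\Gamma_i=0$. This gives a scalar network of SNR at most $\kappa$.

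In either case we have scalar sensors and weights $a$ with $\mathbb E(x-a^Ty)^2+l^2\|a\|_\infty^2=W$. In particular $|a|^2\le W$. With $B$ from Lemma 3, define
$$f(y^c)=F_a(\Pi_By^c). \tag{11}$$
Outside an event of probability $2N^{-20}$, Lemmas 1–3 give, for every attack,
$$|f(y^c)-x|\le|F_a(y)-x|+|a|+C\tau l\|a\|_\infty .$$
By Lemma 1(c), the right side has second moment at most $C\tau^2W$.

On the exceptional event, we use $|f|\le CN^2|a|$ and $\operatorname{Var}(a^Ty)\le N^2|a|^2$. By Cauchy–Schwarz, that event contributes at most $CW$. ■

## IV. Computational Limit for a Scalar State

**Theorem 3:** There is an absolute constant $c>0$ with the following property. Let $\kappa(m)$ be rational, polynomially bounded and computable in time polynomial in $m$. Suppose that $\rho(m)\triangleq c\,\kappa(m)\log m\ge1$ for large $m$. Consider networks with a scalar state, scalar sensors and SNR at most $\kappa(m)$.

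1) If an efficient estimator satisfies $\mathcal C(f)\le\rho(m)\,\mathcal C^*$ on all such networks with $m$ large, then $\mathrm{NP}\subseteq\mathrm{BPP}$.

2) It is NP-hard to compute a number between $\mathcal C^*$ and $\rho(m)\,\mathcal C^*$.

Together with Theorem 2, this identifies $1+\kappa\log m$ as the order of the best efficient guarantee.

We use Petrank's theorem [17]. It provides a constant $\epsilon>0$ and a polynomial-time map from Boolean formulas to families of triples on $3k$ points, with the following property. If the formula is satisfiable, the family contains $k$ disjoint triples, that is, an exact cover. Otherwise it contains at most $(1-\epsilon)k$ disjoint triples.

Take two formulas, with families $\mathcal T_0,\mathcal T_1$ on disjoint sets of points. By taking disjoint copies and repeating triples, we may assume that they have the same large $k$, and $q\ge k$ triples in total.

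Repeat each triple $M=q^3$ times, and let $A$ be the resulting $6k\times J$ incidence matrix, where $J=q^4$. Let $z$ be Gaussian with covariance $\kappa$ times the orthogonal projector onto
$$U=\{z: Az\in\mathbb R\mathbf 1\}.$$
Define the state by $Az=x\mathbf 1$. Each $z_j$ is read by a block of $\lambda=J^3$ sensors. Thus $m=q^{16}$, and we take $\kappa=\kappa(m)$ and $l=k\lambda$.

**Lemma 4:** If at least one formula is unsatisfiable, then $\mathcal C^*\le C$.

*Proof:* Call $(z,y)$, with $z\in U$, *regular* if in every block the empirical distribution function of the noise is uniformly within $1/J$ of the standard normal one. By the Dvoretzky–Kiefer–Wolfowitz inequality, the true pair fails to be regular with probability at most $2Je^{-2J}$.

Take two regular pairs whose measurements differ in at most $2l$ sensors, and put $\Delta=z-z'$. Let $\eta(r)=\mathbb P(|\mathcal N(0,1)|\le r/2)$. Comparing empirical distribution functions shows that at least a fraction $\eta(|\Delta_j|)-2/J$ of block $j$ differs. Hence
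$$\sum_j\eta(|\Delta_j|)\le2k+2.$$

Choose a constant $T$ such that $(2k+2)/\eta(T)\le(2+\epsilon/3)k$ for large $k$. Then at most $(2+\epsilon/3)k$ entries satisfy $|\Delta_j|>T$. By concavity of $\eta$, the remaining entries have absolute sum at most $3Tk$.

A collection of $r$ triples covers at most $2r+\nu$ points, where $\nu$ is the size of a maximal disjoint subcollection. Here $\nu\le(2-\epsilon)k$, so the large entries leave at least $\epsilon k/3$ points uncovered. Summing the equations $A\Delta=(x-x')\mathbf 1$ over those points gives $|x-x'|\le27T/\epsilon$.

Now output the state of any regular pair whose measurements differ from $y^c$ in at most $l$ sensors, or zero if there is none. Clip the output at $X=1+\kappa J$. Since $\operatorname{Var}x\le\kappa J$, we have $\mathbb E(|x|-X)_+^2\le3$. The irregular event contributes $o(1)$, so the cost is bounded by a constant. ■

Let $\mathbf 1_i$ be the indicator of the points of $\mathcal T_i$, and let $w_i$ be the minimum-norm solution of $Aw=\mathbf 1_i$. If $\mathcal T_i$ has an exact cover, spreading it over the $M$ copies shows that $w_i$ exists and $|w_i|^2\le k/M$. This condition can be checked in polynomial time.

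Suppose that it holds for both families. Put $\theta^2=\frac12\kappa\log M=\frac3{32}\kappa\log m$. Let $Y$ be the noisy readings of $z+\theta w_0$. The pair $(x,Y)$ can be sampled without knowing any cover.

**Lemma 5:** If $\mathcal T_i$ has an exact cover, where $i\in\{0,1\}$, then every estimator satisfies
$$\mathbb P\big(|f(Y)-x-i\theta|\ge\theta/2\big)\le4\,\mathcal C(f)/\theta^2+o(1)\qquad(k\to\infty).$$

*Proof:* Choose a uniformly random copy of each triple in the cover, and let $\xi$ be the indicator of these $k$ columns. Adding $\pm\theta\xi$ to the signals changes $l$ sensors, so it is a valid attack.

The vector $\xi-w_i$ is the projection of $\xi$ onto $\ker A\subseteq U$. Adding it to $z$ leaves $x$ unchanged. For an independent copy $\xi'$, the $\chi^2$ divergence of $z\pm\theta(\xi-w_i)$ from $z$ satisfies
$$1+\chi^2=\mathbb E\exp\Big(\frac{\theta^2}\kappa\big(\xi^T\xi'-|w_i|^2\big)\Big)\le\big(1+M^{-1/2}\big)^k=1+o(1).$$
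Thus $(x,z\pm\theta w_i)$ and $(x,z\pm\theta\xi)$ are within $o(1)$ in total variation. For $i=0$, Markov's inequality gives the claim.

For $i=1$, write $z+\theta w_0=z'-\theta w_1$, where $z'=z+\theta(w_0+w_1)$. The vector $z'$ lies in $U$ and has state $x+\theta$. Its law is within $o(1)$ of that of $z$, because $\theta^2|w_0+w_1|^2/\kappa=o(1)$. The same argument applies. ■

*Proof of Theorem 3:* Suppose exactly one of two formulas is satisfiable. If some $w_i$ is missing or has $|w_i|^2>k/M$, we know which one. Otherwise compare $f(Y)-x$ with $\theta/2$. For small $c$, Lemmas 4 and 5 show that this identifies the satisfiable formula with probability at least $2/3$. Repetition makes the error exponentially small.

Given any formula, apply this test to its two restrictions on the first variable. Keep the selected restriction and continue with the next variable. If the formula is satisfiable, it remains so with high probability, since either answer is correct when both restrictions are satisfiable. Checking the final assignment proves 1).

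For 2), let $\mathcal T_0$ consist of $k$ disjoint triples. If the second formula is unsatisfiable, then $\mathcal C^*\le C$. If it is satisfiable, Lemma 5 applies to both $i=0$ and $i=1$. One of its two events always occurs, so $\mathcal C^*\ge(1-o(1))\theta^2/8$. ■

*Remark 2:* In these networks $x=\sum_jz_j/(2k)$, so equal weights $1/(2k\lambda)$ give $W\le1$. When both families have exact covers, $\mathcal C^*\ge c\kappa\log m\cdot W$. The gap in (4) therefore occurs without any complexity assumption.

## V. Multidimensional States

Applying Theorem 2 to each coordinate loses a further factor $n$. The next two theorems identify $\sqrt n$ as the right dependence on dimension for scalar sensors.

**Theorem 4:** For an $n$-dimensional state and scalar sensors, there is an efficient estimator such that, on every network (1),
$$\mathcal C(f)\le C\sqrt n\,(1+\kappa_*)L\;\mathcal C^* .$$

*Proof:* Let $\Gamma$ solve (3). For each nonzero column, put $d_j=\Gamma_j/|\Gamma_j|$, and let $a_j$ solve (3) for the scalar state $d_j^Tx$. Estimating $d_j^Tx$ is no harder than estimating $x$. Theorem 1 therefore bounds each of
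$$\mathbb E|x-\Gamma y|^2,\qquad \frac{l^2}n|\Gamma_j|^2,\qquad \mathbb E(d_j^Tx-a_j^Ty)^2,\qquad l^2\|a_j\|_\infty^2 \tag{12}$$
by $576\,\mathcal C^*$.

Widen the cube of Lemma 3 by $C\sqrt L$, to a half-width $R$ with $\sqrt L\le R\le C\sqrt{(1+\kappa_*)L}$. Outside an event of probability $2N^{-20}$, it contains $y$ under every attack. Then $\bar y=\Pi_By^c$ satisfies $\|\bar y-y\|_1\le2lR$.

Let $\hat y$ solve the linear program
$$\min_{\|z-\bar y\|_1\le2lR}\ \max_j\big|d_j^T\Gamma z-a_j^T\bar y\big|,$$
and output $\Gamma\hat y$. Put $\Delta=\hat y-y$. Because $y$ is feasible,
$$\max_j|d_j^T\Gamma\Delta|\le V\triangleq2\max_j|d_j^T\Gamma y-a_j^Ty|+4lR\max_j\|a_j\|_\infty .$$
The variable $V$ does not depend on the attack. By (12) and the bound for a maximum of $m$ Gaussians, $\mathbb EV\le CR\sqrt{\mathcal C^*}$. Finally,
$$|\Gamma\Delta|^2=\sum_j\Delta_j\,|\Gamma_j|\,d_j^T\Gamma\Delta\le4lR\max_j|\Gamma_j|\,V\le CR\sqrt{n\,\mathcal C^*}\,V .$$
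Taking expectations gives the stated bound outside the exceptional event. That event contributes at most $CW$, because $|\hat y|\le CN^2$ and $\|\Gamma\|_F^2\le W$. ■

The *planted clique hypothesis* states the following for every fixed $\delta\in(0,1/2)$. No randomized polynomial-time test distinguishes, with error tending to zero, the random graph $G(3n,1/2)$ from the same graph with a random planted clique of size $\lceil n^{1/2-\delta}\rceil$.

**Theorem 5:** Assume the planted clique hypothesis, and fix $\varepsilon\in(0,1/2)$. No efficient estimator satisfies $\mathcal C(f)\le n^{1/2-\varepsilon}\mathcal C^*$, for all large $n$, on every network with an $n$-dimensional state and $m=n^4$ scalar sensors of unit SNR.

We need the following estimate, which is the main lemma of Rudelson and Vershynin [24] combined with symmetrization. Let $G$ be an $n\times J$ matrix, $J\ge n$, with independent rows and entries in $[-1,1]$. Its column submatrices satisfy
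$$\mathbb E\max_{|S|\le r}\|G_S\|^2\le2\|\mathbb E\,G^TG\|+Cr\log^4J. \tag{13}$$

*Proof of Theorem 5:* Put $k=\lceil n^{1/2-\varepsilon/4}\rceil$. Split the vertices into three sets $V_1,V_2,V_3$ of size $n$. For $j\in V_3$, let $\alpha_j,\beta_j\in\{\pm1\}^n$ be its adjacency vectors to $V_1,V_2$, with $+1$ denoting an edge.

Let $Z$ be an $n\times n$ standard Gaussian matrix, and define the state by
$$x_j=\alpha_j^TZ\beta_j .$$
Each entry of $Z$ is read by $n^2$ sensors, and $l=k^2n^2$.

Suppose a $k$-clique is planted, and condition on its parts $S_1,S_2,S_3$. With probability $1-o(1)$, each has size at least $k/4$.

*1) The optimal cost is small.* Let $G$ have rows $\alpha_j\otimes\beta_j$, except that for $j\in S_3$ the entries indexed by $S_1\times S_2$ are set to zero. The rows are independent. Their second moment matrices equal $I$ for $j\notin S_3$, and have norm at most $k$ for $j\in S_3$. Thus $\|\mathbb EG^TG\|\le2n$. By (13), with probability $1-o(1)$,
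$$\max_{|S|\le k^2}\|G_S\|^2\le n\log n .$$

Consider the estimator that clips all readings at $R=C\sqrt{\log n}$, averages each block, and applies $G$. Without an attack, the errors of the block averages are independent and centered, with variance $O(n^{-2})$. They contribute $O(n)$ to the cost. The omitted entries contribute at most $k^3$.

An attack changes the block averages by a vector $w$ with $\|w\|_\infty\le2R$ and $\|w\|_1\le2Rk^2$. So $w/(2R)$ is a convex combination of $k^2$-sparse vectors with entries in $\{0,\pm1\}$. Hence $|Gw|^2\le4R^2k^2n\log n$, and
$$\mathcal C^*\le Ck^2n\log^2n. \tag{14}$$

*2) An attack can be simulated.* We use the edges between $V_1$ and $V_2$, in the manner of [21]. Put $t=1/\log n$, and let $\phi_t$ be the density of $\mathcal N(t,1)$. For an edge, draw the corresponding entry of a matrix $Z'$ from $\phi_t$. For a nonedge, draw it from the density proportional to $(2\phi_0-\phi_t)_+$.

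The negative part of $2\phi_0-\phi_t$ has mass at most $\exp(-c\log^2n)$. Given the clique and the network, $Z'$ is therefore within $o(1)$ in total variation of $Z+t\mathbf 1_{S_1\times S_2}$. This shift changes at most $l$ sensors. Feed noisy readings of $Z'$ to the assumed estimator, and call its output $\hat x$.

*3) The output reveals the clique.* By (14) and Markov's inequality, with probability $1-o(1)$,
$$|x-\hat x|^2\le k^2n^{3/2-\varepsilon}\log^3n=o(t^2k^5).$$
Compute
$$\alpha_j^TZ'\beta_j-\hat x_j=t(\alpha_j^T\mathbf 1_{S_1})(\beta_j^T\mathbf 1_{S_2})+(x_j-\hat x_j).$$
The first term on the right is at least $tk^2/16$ for $j\in S_3$. With high probability, its absolute value is at most $Ctk\log n$ for every other $j$.

Thresholding at $tk^2/32$ thus misclassifies only $o(k)$ vertices. It produces at least $k/5$ vertices with edge density at least $0.9$. By a union bound, $G(3n,1/2)$ contains such a set with probability $o(1)$. Checking the output gives a test that contradicts the hypothesis. ■

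## VI. Special Cases

Here the estimated quantity is scalar, and $\asymp$ denotes equality up to absolute constant factors.

*Redundant networks.* Let the sensors be scalar, and let $P$ be the orthogonal projector onto the range of $\Sigma$. Suppose that
$$\max_iP_{ii}\le\min\{1/(32l),\,1/L\}.$$
Since $|P_{ij}|\le\max_iP_{ii}$, the rows of $P$ are feasible in (2), and they give $\kappa_*\le1/L$. Thus $\mathcal C^*\asymp W$, and (11) is optimal up to a constant even at high SNR. This covers the identical unit-variance sensors of [1, Section VI] for $l\le m/32$, where it recovers the familiar order $1/m+l^2/m^2$.

*Unequal gains.* Let $x\sim\mathcal N(0,1)$ and $y_i=\gamma_ix+v_i$, with $\gamma_1\ge\dots\ge\gamma_m\ge0$. Optimizing the scale of $a$ in (3) gives
$$W=\frac1{1+\Lambda^2},\qquad \Lambda=\max\{a^T\gamma:|a|^2+l^2\|a\|_\infty^2\le1\}.$$
Moreover,
$$\Lambda\asymp\frac1l\sum_{i\le l^2}\gamma_i+\Big(\sum_{i>l^2}\gamma_i^2\Big)^{1/2}.$$
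The upper bound is Hölder's inequality. For the lower bound, use equal weights on the first $l^2$ sensors if the first term dominates. Otherwise use weights proportional to $\gamma_i$ on the remaining sensors.

When $\kappa_*L\le1$, this determines $\mathcal C^*$ up to constants. An attacker holding $l$ sensors thus affects how the best $l^2$ sensors should be weighted.

*Dynamical systems.* Consider a stable system $\xi(t+1)=A\xi(t)+Bw(t)$ in steady state, with outputs $y_i(t)=C_i\xi(t)+v_i(t)$ and independent standard white Gaussian noises. Treat the record of sensor $i$ up to time $T$ as one vector sensor. Its signal covariance is block Toeplitz, so for every $T$,
$$\kappa\le\max_i\|C_i(zI-A)^{-1}B\|_{\mathcal H_\infty}^2 .$$
Theorem 2 estimates any linear functional of $\xi(T)$ within a factor $C(1+\kappa L)$ of the optimum, uniformly in $T$. The attacker may rewrite $l$ entire records with knowledge of the whole trajectory.

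## VII. Conclusion and Future Work

For Gaussian networks with independent sensor noises and polynomially bounded SNR, efficient secure estimation of a scalar state loses a factor of order at most $1+\kappa\log m$. This order is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For an $n$-dimensional state and scalar sensors of bounded SNR, the loss is at most $O(\sqrt n\log m)$, and the exponent is optimal under the planted clique hypothesis.

We have not optimized the constants or the running time. It remains open whether a factor $1+o(1)$ can be attained when $\kappa\log m\to0$, and whether Theorem 4 extends to vector sensors.
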